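\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A short proof of concentration for the traveling salesman problem across dense cities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place \(n\) independent nodes in a well-connected family of \(N\) cities in the unit square, according to a fixed density that is bounded away from zero and infinity and conditioned on the cities. The cities are squares of side \(r_n\) on a grid with gaps \(s_n.\) Let \(TSPC_n\) be the length of the shortest cycle through the nodes and let \(b_n=r_n\sqrt{nN}.\) Assuming \(nr_n^2\to\infty\) and \(Ns_n/b_n\to0,\) we show that for large \(n\) this length is at most \(4b_n,\) is at least a constant multiple of \(b_n\) with probability at least \(1-e^{-n},\) and has variance at most \(23b_n.\) In particular, \((TSPC_n-\mathbb{E}TSPC_n)/b_n\) tends to zero in mean square. This gives the main theorem of Ganesan (2018) under weaker hypotheses. The proof consists of three short, self-contained estimates and never considers how many nodes fall in a given city. The unconstrained problem is the case of a single city.

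\vspace{0.1in}\noindent\textbf{Key words:} Traveling salesman problem, dense cities, self-bounding functions.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60D05; Secondary: 60C05, 90C27.
\end{abstract}

\section{Introduction}\label{intro}
The random Euclidean Traveling Salesman Problem (TSP) asks for the length of the shortest cycle through \(n\) random nodes in the plane. For independent uniform nodes in the unit square, Beardwood et al (1959) showed that this length is almost surely asymptotic to a constant times \(\sqrt n.\) In the same setting, Steele (1981) used the inequality of Efron and Stein (1981) to show that the variance is bounded, and Rhee and Talagrand (1989) proved Gaussian tail bounds.

More recently, Ganesan (2020) has studied location dependent edge weights, and D'Achille et al (2026) have obtained concentration for a range of power weights with uniform nodes in dimension at least three. Su (2026) has obtained a central limit theorem for the planar length under a fixed sampling law with almost everywhere positive density.

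Ganesan (2018) considered nodes confined to many small squares, called cities, whose number and arrangement change with \(n.\) The main theorem there gives the order of the minimum length, two deviation estimates and convergence in probability after centring and scaling. Its proof compares the optimal cycle with the optimal cycles of the individual cities. This leads to occupancy estimates, moment bounds within each city, and covariance bounds between cities obtained by Poissonization.

In this paper we prove the theorem without splitting the optimal cycle among the cities. The main point is that the variance of the minimum length is at most \(4\sqrt2\) times its mean, for \emph{any} independent nodes in the unit square. Concentration then follows as soon as the mean diverges, and it only remains to find the order of the length. One tree gives the upper bound and one union bound gives the lower bound.

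\subsection*{Model Description}
\subsubsection*{Structure of the cities}
We use the model of Ganesan (2018). Let \(0<r_n\le1\) and \(s_n\ge0,\) with \(\frac{1-r_n}{r_n+s_n}\) an integer. The unit square \(S\) then holds a regular grid of \(r_n\times r_n\) squares, the \emph{cities}, with a gap of width \(s_n\) between consecutive rows and between consecutive columns. Two cities are \emph{adjacent} if they are consecutive in a row or in a column. Throughout, \(S_1,\ldots,S_N\) are \(N=N(n)\ge1\) distinct cities that are \emph{well-connected}, meaning that their adjacency graph is connected. Their union \(U\) has area \(Nr_n^2\le1.\)

\subsubsection*{Nodes in the cities}
Fix a probability density \(f\) on \(S\) with
\begin{equation}\label{f_eq}
0<\epsilon_1\le f(x)\le\epsilon_2<\infty\quad\text{for all }x\in S.
\end{equation}
The nodes \(X_1,\ldots,X_n\) are independent with common density \(g_N,\) equal to \(f/\int_Uf\) on \(U\) and to zero elsewhere. The minimum length of a spanning cycle is
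\[
TSPC_n:=\min_{\sigma}\sum_{i=1}^{n}|X_{\sigma(i+1)}-X_{\sigma(i)}|,
\]
where \(|\cdot|\) is the Euclidean norm, \(\sigma\) runs over the permutations of \(\{1,\ldots,n\}\) and \(\sigma(n+1):=\sigma(1).\) This formula also defines the length for one or two nodes. With
\begin{equation}\label{bn_def}
b_n:=r_n\sqrt{nN}\quad\text{and}\quad\theta:=\left(\frac{\epsilon_1}{4\pi e^3\epsilon_2}\right)^{1/2},
\end{equation}
the main result reads as follows.

\begin{Theorem}\label{tsp_thm}
Suppose that the cities are well-connected, that \(f\) satisfies~(\ref{f_eq}) and that
\begin{equation}\label{hyp}
nr_n^2\longrightarrow\infty\quad\text{and}\quad\frac{Ns_n}{b_n}\longrightarrow0
\end{equation}
as \(n\to\infty.\) Then
\begin{equation}\label{conv}
\frac{1}{b_n}\left(TSPC_n-\mathbb{E}TSPC_n\right)\longrightarrow0
\end{equation}
in mean square and in probability. Moreover, for all large \(n,\)
\begin{gather}
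\var(TSPC_n)\le23b_n,\label{var_main}\\
\frac{\theta}{2}b_n\le\mathbb{E}TSPC_n\le4b_n,\label{mean_main}\\
\mathbb{P}(TSPC_n\ge\theta b_n)\ge1-e^{-n},\label{low_main}\\
\mathbb{P}(TSPC_n\le4b_n)=1.\label{up_main}
\end{gather}
\end{Theorem}

Theorem 1 of Ganesan (2018) assumes that \(r_n^2\ge\frac{M\log n}{n}\) for a large constant \(M,\) that \(\frac{n}{N^2}\to0\) and that \(\frac{Ns_n}{b_n}\to0.\) It asserts convergence in probability in~(\ref{conv}) and, with unspecified constants, the bounds (\ref{mean_main})--(\ref{up_main}) with probabilities at least \(1-e^{-cN}\) in~(\ref{low_main}) and \(1-e^{-cn/N}\) in~(\ref{up_main}). Those hypotheses imply~(\ref{hyp}) for every \(M>0,\) and~(\ref{hyp}) gives \(N\le r_n^{-2}\le n\) for large \(n.\) So Theorem~\ref{tsp_thm} contains that result in full. The original proof also uses the separation \(s_n>r_n\sqrt2,\) which is not among its stated hypotheses and is not needed here.

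\subsection*{Unconstrained TSP}
Let \(TSP_n\) be the minimum length of a cycle through \(n\) independent nodes with density \(f\) on all of \(S.\) Regarding \(S\) as one city gives the following.

\begin{Theorem}\label{unc_thm}
If \(f\) satisfies~(\ref{f_eq}), then for every \(n\ge2,\)
\[
\var(TSP_n)\le29\sqrt n,\qquad\frac{\theta}{2}\sqrt n\le\mathbb{E}TSP_n\le5\sqrt n,
\]
\[
\mathbb{P}(TSP_n\le5\sqrt n)=1,\qquad\mathbb{P}(TSP_n\ge\theta\sqrt n)\ge1-e^{-n}.
\]
In particular, \((TSP_n-\mathbb{E}TSP_n)/\sqrt n\to0\) in probability.
\end{Theorem}

This contains Theorem 2 of Ganesan (2018), where the variance bound is \(Cn^{2/3}\) and the lower deviation probability is at most \(e^{-cn/\log n}.\) Our variance bounds are chosen for simplicity. For uniform nodes, the bound of Steele (1981) is much better.

\subsection*{Sources of the method}
The individual tools are classical, and we prove each in the form needed. The upper bound combines a grid construction in the spirit of Few (1955) with the doubling of a tree (see Rosenkrantz et al (1977)). The lower bound is the usual path counting argument of first passage percolation.

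For the variance, the closest earlier work is Steele (1981). That approach bounds the effect of deleting a node by twice its nearest neighbour distance and then estimates the second moment of this distance. Across cities, the second step would need lower bounds on the mass of small discs and control of the event that a node is alone in its city. We skip that step, because the nearest neighbour distances sum to at most the length of the cycle itself. This familiar inequality is used by Ganesan (2018) to bound the mean from below. Here it shows that a multiple of the length is a \emph{self-bounding} function, and we apply the standard variance argument for such functions (Boucheron et al (2013), Chapter 3).

Section~\ref{prelim} contains the three estimates. We deduce Theorem~\ref{tsp_thm} in Section~\ref{pf_tsp} and Theorem~\ref{unc_thm} in Section~\ref{pf_unc}.

\section{Preliminary estimates}\label{prelim}
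In this section \(n\ge2\) is fixed and~(\ref{hyp}) is not assumed. We use the following consequence of the triangle inequality, called \emph{shortcutting}. If a closed walk visits given nodes, then skipping its other vertices and all repeated visits yields a cycle through these nodes that is no longer than the walk.

\subsection*{Upper bound by a tree}
\begin{Lemma}\label{up_lem}
For every placement of the \(n\) nodes in \(U,\)
\[
TSPC_n\le(2+\sqrt2)b_n+2N(r_n+s_n).
\]
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{up_lem}]
Let \(k=\lceil\sqrt{n/N}\rceil\) and cut each city into \(k^2\) square cells of side \(h=r_n/k.\) Within each city, connect the centres of the cells by a tree with \(k^2-1\) edges of length \(h.\) Next take a spanning tree of the adjacency graph of the cities. For each of its \(N-1\) edges, join the centres of two cells that face each other across the gap, by a segment of length \(h+s_n.\) Finally, join each node to the centre of a cell containing it, by a segment of length at most \(h/\sqrt2.\)

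The result is a tree containing all the nodes, of length at most
\[
Nk^2h+Ns_n+\frac{nh}{\sqrt2}
=Nkr_n+Ns_n+\frac{nr_n}{k\sqrt2}
\le b_n+N(r_n+s_n)+\frac{b_n}{\sqrt2},
\]
since \(\sqrt{n/N}\le k\le\sqrt{n/N}+1.\) Walk around this tree, using every edge twice, and shortcut.
\end{proof}

\subsection*{Lower bound by counting paths}
\begin{Lemma}\label{low_lem}
With \(\theta\) as in~(\ref{bn_def}), we have \(\mathbb{P}(TSPC_n\le\theta b_n)\le e^{-n}\) and \(\mathbb{E}TSPC_n\ge\theta b_n/2.\)
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{low_lem}]
By~(\ref{f_eq}), the density \(g_N\) is at most \(K:=\frac{\epsilon_2}{\epsilon_1Nr_n^2}.\) So for every point \(x\) and every \(\lambda>0,\)
\[
\int e^{-\lambda|y-x|}g_N(y)\,dy\le K\int_0^\infty e^{-\lambda u}\,2\pi u\,du=\frac{2\pi K}{\lambda^2}.
\]
Put \(m=n-1\) and \(L=\sum_{i=1}^{m}|X_{i+1}-X_i|.\) Integrating out \(X_n,\ldots,X_2\) in this order gives \(\mathbb{E}e^{-\lambda L}\le(2\pi K/\lambda^2)^m.\)

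Let \(t>0.\) If \(TSPC_n\le t,\) then one of the \(m!\) paths that start at \(X_1\) and visit every node once has length at most \(t.\) The length of each such path has the same law as \(L.\) The union bound and Markov's inequality with \(\lambda=m/t\) give
\[
\mathbb{P}(TSPC_n\le t)\le m!\,e^{\lambda t}\left(\frac{2\pi K}{\lambda^2}\right)^m\le\left(\frac{2\pi eKt^2}{m}\right)^m,
\]
where we used \(m!\le m^m.\) For \(t=\theta b_n\) we have \(Kt^2=\frac{n}{4\pi e^3}.\) Since \(n\le2m,\) the right side is then at most \(e^{-2m}\le e^{-n}.\) Consequently \(\mathbb{E}TSPC_n\ge(1-e^{-n})\theta b_n\ge\theta b_n/2.\)
\end{proof}

\subsection*{Variance in terms of the mean}
\begin{Lemma}\label{var_lem}
Let \(X_1,\ldots,X_n\) be independent points of \(S\) with arbitrary laws, and let \(T\) be the minimum length of a cycle through them. Then
\[
\var(T)\le4\sqrt2\,\mathbb{E}T.
\]
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{var_lem}]
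Let \(T_i\) be the minimum length when \(X_i\) is omitted, and put \(W_i=T-T_i\) and \(d_i=\min_{j\ne i}|X_i-X_j|.\) Skipping \(X_i\) does not lengthen a cycle. Conversely, a cycle through the other nodes can be made to visit \(X_i\) by a round trip from its nearest neighbour. Hence \(0\le W_i\le2d_i\) by shortcutting.

Orient an optimal cycle through all the nodes. The edge leaving \(X_i\) has length at least \(d_i,\) so \(\sum_id_i\le T.\) Since \(d_i\le\sqrt2,\) we obtain
\begin{equation}\label{self}
\sum_{i=1}^nW_i^2\le4\sum_{i=1}^nd_i^2\le4\sqrt2\,T.
\end{equation}

It remains to show that \(\var(T)\le\sum_i\mathbb{E}W_i^2.\) This is the Efron--Stein inequality, whose proof we recall. Let \({\cal F}_i=\sigma(X_1,\ldots,X_i),\) with \({\cal F}_0\) trivial, and let \(Z_i=\mathbb{E}(W_i|{\cal F}_i).\) The nodes are independent and \(T_i\) does not involve \(X_i,\) so \(\mathbb{E}(T_i|{\cal F}_i)=\mathbb{E}(T_i|{\cal F}_{i-1}).\) Therefore
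\[
D_i:=\mathbb{E}(T|{\cal F}_i)-\mathbb{E}(T|{\cal F}_{i-1})=Z_i-\mathbb{E}(Z_i|{\cal F}_{i-1}).
\]
Conditional expectation is an orthogonal projection, so \(\mathbb{E}D_i^2\le\mathbb{E}Z_i^2\le\mathbb{E}W_i^2.\) The martingale differences \(D_i\) are orthogonal and sum to \(T-\mathbb{E}T.\) Thus \(\var(T)=\sum_i\mathbb{E}D_i^2\le\sum_i\mathbb{E}W_i^2,\) and~(\ref{self}) finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{tsp_thm}}\label{pf_tsp}
\emph{Proof of (\ref{mean_main})--(\ref{up_main})}: From \(Nr_n^2\le1\) and~(\ref{hyp}),
\[
\frac{N(r_n+s_n)}{b_n}=\sqrt{\frac Nn}+\frac{Ns_n}{b_n}\le\frac{1}{\sqrt{nr_n^2}}+\frac{Ns_n}{b_n}\longrightarrow0.
\]
As \(2+\sqrt2<4,\) Lemma~\ref{up_lem} gives \(TSPC_n\le4b_n\) for all large \(n.\) This proves~(\ref{up_main}) and the upper bound in~(\ref{mean_main}). Lemma~\ref{low_lem} gives~(\ref{low_main}) and the lower bound in~(\ref{mean_main}).\qed

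\medskip\noindent
\emph{Proof of (\ref{conv}) and (\ref{var_main})}: By Lemma~\ref{var_lem} and~(\ref{mean_main}), for all large \(n,\)
\[
\var(TSPC_n)\le16\sqrt2\,b_n\le23b_n.
\]
The second moment of the left side of~(\ref{conv}) is therefore at most \(23/b_n.\) This tends to zero because \(b_n^2\ge nr_n^2\to\infty.\) Convergence in probability follows from Chebyshev's inequality.\qed

\section{Proof of Theorem~\ref{unc_thm}}\label{pf_unc}
Take \(N=1,\) \(r_n=1\) and \(s_n=0,\) so that \(TSPC_n=TSP_n\) and \(b_n=\sqrt n.\) For \(n\ge2,\) Lemma~\ref{up_lem} gives
\[
TSP_n\le(2+\sqrt2)\sqrt n+2\le(2+2\sqrt2)\sqrt n\le5\sqrt n.
\]
Lemma~\ref{low_lem} gives both lower bounds. Lemma~\ref{var_lem} gives \(\var(TSP_n)\le20\sqrt2\sqrt n\le29\sqrt n,\) and Chebyshev's inequality gives the convergence.\qed

\end{document}
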